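# A Generic Envelope Theorem for Dynamic Economies with Nonconvexities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic discounted dynamic programs on a compact state space, with $C^1$ constraints that satisfy the Mangasarian–Fromovitz constraint qualification. Neither preferences nor technology need be convex, and constraints may bind at every date. We prove that for a residual set of return functions in the $C^1$ topology, the classical envelope theorem holds almost everywhere whenever the value function is Lipschitz. At almost every initial state the optimal plan is unique, the value function is strictly differentiable, and every bounded sequence of Kuhn–Tucker multipliers gives its gradient. The return may also have fixed concave kinks. Genericity cannot be dropped. For every discount factor of at least $1/2$ there is a polynomial economy with a Lipschitz value function in which the initial shadow price is indeterminate on an open set, and strict differentiability fails on a set of positive measure.

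## 1 Introduction

Increasing returns, lumpy investment and nonconvex labor services are standard features of dynamic economic models (Dechert and Nishimura [7], Khan and Thomas [12], Prescott, Rogerson and Wallenius [22]). These models are usually analyzed with the classical Lagrangian. One writes down the Kuhn–Tucker conditions along an optimal plan and reads the multiplier on the initial stock as its marginal value. In concave programs this is justified by Benveniste and Scheinkman [3] and, when constraints bind, by Rincón-Zapatero and Santos [23]. In nonconcave programs, the standard justification requires interior choices (Amir, Mirman and Perkins [1], Clausen and Strub [6]).

Tarafdar [27] asks whether the Mangasarian–Fromovitz constraint qualification (MFCQ) can replace both convexity and interiority, with dynamic programming as the leading application. Following Auslender [2] and Gauvin and Dubeau [9], that paper bounds the Dini derivatives of the value function by extreme values of the derivative of the Lagrangian. Morand, Reffett and Tarafdar [18] develop these bounds and obtain differentiability under stronger hypotheses. For related estimates of the generalized gradient, see Mordukhovich and Sagara [19] and Hosoya [11]. Such results place the marginal value within a set of candidates, and leave open how often that set is a single point.

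A saddle point of the Lagrangian would help, as in Milgrom and Segal [16] and Marimon and Werner [15]. But MFCQ does not provide one once the Lagrangian is maximized over infeasible actions as well. For $0<s<1$, the program $\max\{a^2: 0\le a\le 1,\ a\le s\}$ has value $s^2$, whereas pricing the last constraint gives the dual value $s$.

In this paper we show that the candidates generically reduce to one. Fix a discount factor and any $C^1$ technology satisfying MFCQ, on a compact state space. For a return function outside a meager set in the $C^1$ topology, if the value function is Lipschitz, then at almost every initial state all bounded multiplier sequences give the same initial price. That price is the strict derivative of the value function (Theorem 2). The technology is never perturbed, and no duality, monotonicity, interiority or second order condition is used. Under a standard condition on the technology, the Lipschitz property holds for every return.

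The closest results are finite dimensional. Spingarn and Rockafellar [26] obtain generic uniqueness of multipliers from Sard's theorem, by perturbing sufficiently smooth constraints and objectives. Bolte, Pauwels and Traoré [4] prove that, for semialgebraic or definable data under MFCQ, every multiplier gives the gradient almost everywhere. The latter statement is false over an infinite horizon, even for polynomial data (Proposition 8). The obstruction is the one behind Kupka's [13] counterexample to Sard's theorem in infinite dimensions. Hence genericity cannot be proved simply by approximating an economy with a smooth one. To our knowledge, Theorem 2 is the first almost everywhere envelope theorem for nonconvex infinite horizon programs that asks no more of the constraints than MFCQ and a Lipschitz value function.

The proof adds a small random function to the return. It confines the optimal plans from nearby states to a common region where the program is almost concave. Two different prices then force a kink in the value function at a prescribed scale, and a Lipschitz function can have such kinks at few scales. We borrow three ideas. Isolating an optimum by random weights is due to Mulmuley, Vazirani and Vazirani [20], and our perturbation is modeled on the exponential shifts of Miller, Peng and Xu [17]. The count of scales is an elementary form of Dorronsoro's theorem [8]. Generic uniqueness of plans follows an argument familiar from Mañé [14].

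The result concerns deterministic economies, and the perturbation may depend on both the action and the state. We do not know whether it holds in the $C^k$ topology for $k\ge 2$.

Section 2 collects terminology. Section 3 states the multiplier rule and the main theorem, and Section 4 gives applications and the counterexample. The two main propositions are proved in the Appendix.

## 2 Mathematical Preliminaries

### 2.1 Generalized Gradients

Let $V$ be Lipschitz near $s$. We write $\partial V(s)$ for its Clarke gradient, and $\partial^+V(s)$ for the set of limits of Fréchet supergradients at points tending to $s$. Both correspondences are nonempty-valued, have closed graphs, and are bounded by the Lipschitz constant. Moreover $\partial V(s)=\operatorname{co}\partial^+V(s)$, and this set is a singleton exactly when $V$ is strictly differentiable at $s$. See Clarke [5] and Rockafellar and Wets [25].

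A Lipschitz function $u$ *has only concave kinks* on a compact set $Z$ if there is a nondecreasing $\omega$, with $\omega(0+)=0$, such that
$$u(z')\le u(z)+v\cdot(z'-z)+\omega(|z'-z|)\,|z'-z|\qquad(z,z'\in Z,\ v\in\partial u(z)).\tag{2.1.1}$$
This class contains $C^1$ functions, concave functions, finite minima of $C^1$ functions, and sums of these. The kinks in the labor services function and the Stackelberg profit of [27, §§4.2–4.3] arise from such minima.

### 2.2 Generic Sets

A set is *residual* if it contains a countable intersection of open dense sets. In an open subset of a complete metric space, residual sets are dense. Mazur's theorem states that a continuous convex function on a separable Banach space is Gâteaux differentiable on a residual set [21, Theorem 1.20].

We write $|A|$ for Lebesgue measure. Suppose that $f\mapsto A(f)$ has a closed graph and takes values in the subsets of a fixed compact set. Then any neighborhood of $A(f)$ contains $A(f')$ for all $f'$ near $f$. Hence $f\mapsto|A(f)|$ is upper semicontinuous.

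## 3 The Classical Lagrangian and the Envelope Theorem

### 3.1 The Program

The state space $S\subset\mathbf R^m$ is compact and convex, with nonempty interior $S^\circ$. Actions are $a\in\mathbf R^n$, and we write $z=(a,s)\in\mathbf R^d$. The constraints $g,h$ and the law of motion $G$ are vector-valued $C^1$ functions on $\mathbf R^d$. Put
$$D(s)=\{a: g(a,s)\le 0,\ h(a,s)=0\},\qquad Z=\{(a,s): s\in S,\ a\in D(s)\}.$$

**Assumption 1.** $Z$ is compact, and $D(s)$ is nonempty for each $s\in S$. For $(a,s)\in Z$ we have $G(a,s)\in S$, and $G(a,s)\in S^\circ$ if $s\in S^\circ$.

**Assumption 2.** MFCQ holds at each $z\in Z$. That is, the gradients $\nabla_ah_j(z)$ are linearly independent, and some vector orthogonal to all of them has a negative inner product with $\nabla_ag_i(z)$ for every active $i$.

**Assumption 3.** $Q$ is a closed cube containing $Z$ in its interior, and $u:Q\to\mathbf R$ is a Lipschitz function with only concave kinks on $Z$.

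The last part of Assumption 1 only asks that $S$ be chosen with some room to spare. Bounds on the next state may be included in $g$ and may bind.

The space of returns is $\mathcal F=u+C^1(Q)$, with the $C^1$ distance. The leading case is $u=0$. Every $f\in\mathcal F$ has only concave kinks on $Z$.

A *plan* is a sequence $\mathbf z=(z_t)_{t\ge0}$ in $Z$ with $s_{t+1}=G(z_t)$. The set $\Pi$ of plans is compact in the product topology. Given $\beta\in(0,1)$, define
$$J_f(\mathbf z)=\sum_{t\ge0}\beta^tf(z_t),\qquad V_f(s)=\max\{J_f(\mathbf z):\mathbf z\in\Pi,\ s_0=s\}.\tag{3.1.1}$$
Then $V_f$ is the unique bounded fixed point of the Bellman operator
$$\mathcal TW(s)=\sup_{a\in D(s)}\{f(a,s)+\beta W(G(a,s))\}.$$
A plan is optimal exactly when each of its actions is a maximizer in the Bellman equation.

By Robinson's stability theorem [24] and compactness, there are constants $C_1,C_2$ with the following property. For every $(a,s)\in Z$ and $s'\in S$, some $a'\in D(s')$ satisfies
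$$|a'-a|\le C_1|s'-s|,\qquad |G(a',s')-G(a,s)|\le C_2|s'-s|.\tag{3.1.2}$$
Consequently $\operatorname{Lip}\mathcal TW\le(1+C_1)\operatorname{Lip}f+\beta C_2\operatorname{Lip}W$. If $\beta C_2<1$, then $V_f$ is Lipschitz for every $f\in\mathcal F$. This is the usual sufficient condition (see Hinderer [10]).

### 3.2 Lagrange Multiplier Rule

The classical Lagrangian for one period is
$$L(z,\lambda,\mu,p')=f(z)-\lambda\cdot g(z)-\mu\cdot h(z)+\beta p'\cdot G(z).$$
A *multiplier sequence* for a plan $\mathbf z$ is a sequence $(\lambda_t,\mu_t,p_t)$, with $\sup_t|p_t|<\infty$, such that for every $t$
$$(0,p_t)\in\partial_zL(z_t,\lambda_t,\mu_t,p_{t+1}),\qquad\lambda_t\ge0,\qquad\lambda_t\cdot g(z_t)=0.\tag{3.2.1}$$
When $f$ is $C^1$, the inclusion reads $\nabla_aL=0$ and $p_t=\nabla_sL$. Boundedness of the current value prices $p_t$ serves as the transversality condition.

By MFCQ and compactness, there is $c_0>0$ such that
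$$|\nabla_ag(z)^T\lambda+\nabla_ah(z)^T\mu|\ge c_0|(\lambda,\mu)|$$
whenever $z\in Z$, $\lambda\ge0$ and $\lambda\cdot g(z)=0$. A bound on the $p_t$ therefore gives a bound on the $(\lambda_t,\mu_t)$. We call a sequence *$B$-bounded* if $|\lambda_t|,|\mu_t|,|p_t|\le B$ for all $t$.

Let $P_f(s)$ be the set of initial prices $p_0$, taken over all optimal plans from $s$ and all their multiplier sequences. The following inclusion is standard (compare [18, 19]).

**Proposition 1.** *Under Assumptions 1–3, let $f\in\mathcal F$, and let $W$ and $V=\mathcal TW$ be Lipschitz. For each $s\in S^\circ$ and $p\in\partial^+V(s)$, there are a maximizer $a$, a price $p'\in\partial^+W(G(a,s))$ and multipliers $(\lambda,\mu)$ that satisfy (3.2.1), with $(p,p')$ in place of $(p_t,p_{t+1})$. In particular, if $V_f$ is Lipschitz, then*
$$\partial V_f(s)\subset\operatorname{co}P_f(s)\qquad(s\in S^\circ).\tag{3.2.2}$$

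**Proof.** Suppose first that $p$ is a Fréchet supergradient. Then a $C^1$ function $\psi$, with $\nabla\psi(s)=p$, touches $V$ from above at $s$. For any maximizer $a$, the point $(a,s)$ locally maximizes $f+\beta W\circ G-\psi$ subject to $g\le0$ and $h=0$. The multiplier, sum and chain rules for limiting subgradients [25, Theorems 6.14, 8.15 and 10.6, Corollary 10.9] give (3.2.1). A general $p$ is handled by taking limits, since all the multipliers are uniformly bounded.

Iterating with $W=V_f$ extends each $p\in\partial^+V_f(s)$ to an optimal plan and a multiplier sequence. This gives (3.2.2). ■

### 3.3 The Generic Envelope Theorem

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\beta\in(0,1)$. There is a residual set $\mathcal R\subset\mathcal F$ with the following property. If $f\in\mathcal R$ and $V_f$ is Lipschitz on $S$, then for almost every $s\in S$:*

*(i) there is exactly one optimal plan from $s$;*

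*(ii) this plan has a multiplier sequence, and all its multiplier sequences have the same initial price $p_0$;*

*(iii) $V_f$ is strictly differentiable at $s$, and $\nabla V_f(s)=p_0$.*

*If $\beta C_2<1$ in (3.1.2), these conclusions hold for every $f\in\mathcal R$.*

The theorem makes no claim about the uniqueness of later prices, since an optimal plan may move to a kink of $V_f$.

We begin the proof with a reduction. For an integer $K\ge1$, the set $\mathcal L_K=\{f:\operatorname{Lip}V_f\le K\}$ is closed, because
$$\|V_f-V_{f'}\|_\infty\le\|f-f'\|_\infty/(1-\beta).$$
Its boundary is therefore nowhere dense. It suffices to fix $K$ and prove (i)–(iii) on a residual subset of $\mathcal U=\operatorname{int}\mathcal L_K$. Note that $\mathcal U$ is invariant under the addition of constants.

We shall often use the following consequence of the same inequality.

> **(C)** Suppose that continuous returns $f_\nu$ converge to $f$ uniformly on $Z$, and that $V_f$ is continuous. Then any limit of plans optimal for $f_\nu$ is optimal for $f$.

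**Lemma 3.** *For $f$ in a residual subset of $\mathcal F$, the optimal plan is unique for almost every $s$.*

**Proof.** The function $\Phi(\varphi)=\int_SV_{u+\varphi}(s)\,ds$ is convex and continuous on $C^1(Q)$. Its one-sided derivative in a direction $\psi$ is the integral over $s$ of the maximum of $J_\psi$ over the optimal plans from $s$. By Mazur's theorem, $\Phi$ is Gâteaux differentiable on a residual set.

At a point of that set, $J_\psi$ is constant on the optimal plans from almost every $s$. Apply this to a countable dense set of directions $\psi$. For almost every $s$, all optimal plans then have the same occupation measure $\sum_t\beta^t\delta_{z_t}$.

Suppose that two optimal plans from such an $s$ first differ at date $t$, where they choose $a\ne a'$ at the state $\sigma$. Follow their common path up to $t$, and continue optimally, always choosing $a$ at $\sigma$. Then do the same with $a'$. The two resulting plans are optimal, but the masses that they give to $(a,\sigma)$ differ by at least $\beta^t$. This is a contradiction. ■

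Now fix $B\ge1$, $\eta>0$ and a coordinate vector $e\in\mathbf R^m$. Call a plan *ambiguous* if it has two $B$-bounded multiplier sequences whose initial prices satisfy $(p_0-p_0')\cdot e\ge\eta$.

For a closed set $\mathcal C\subset\Pi$, let $A(f,\mathcal C)$ be the set of initial states of the plans in $\mathcal C$ that are optimal and ambiguous for $f$. By (C) and compactness, $A(\cdot,\mathcal C)$ has a closed graph on $\mathcal U$. Hence the sets
$$\{f\in\mathcal U:|A(f,\mathcal C)|<\gamma\},\qquad\gamma>0,\tag{3.3.1}$$
are open. The main task is to prove that they are dense.

Periodic plans need separate treatment. For integers $0\le j<k$ and $l\ge1$, let $\mathcal C_{jkl}$ be the closed set of plans such that $z_{t+k-j}=z_t$ for all $t\ge j$, and $z_0,\dots,z_{k-1}$ are pairwise at least $1/l$ apart.

**Proposition 4.** *For each $j,k,l$, we have $|A(f,\mathcal C_{jkl})|=0$ on a residual subset of $\mathcal U$.*

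**Proposition 5.** *We have $|A(f,\Pi)|=0$ on a residual subset of $\mathcal U$.*

**Proof.** See the Appendix for both. ■

**Proof of Theorem 2.** Intersect the residual set of Lemma 3 with those of Proposition 5, over all integers $B$ and $1/\eta$ and all coordinate vectors $e$. For $f$ in the intersection and almost every $s\in S^\circ$, the optimal plan is unique and $P_f(s)$ has at most one element. By (3.2.2), $P_f(s)$ has exactly one element and equals $\partial V_f(s)$. This gives (i)–(iii). ■

## 4 Applications

### 4.1 Differential Bounds in Static Programs

Let $v(s)=\max_{a\in D(s)}f(a,s)$. Under MFCQ, the bounds of [9] and [27, Theorem 5(iii)] place the Dini derivatives of $v$ between extreme values of $\nabla_s(f-\lambda\cdot g-\mu\cdot h)\cdot x$, taken over solutions and multipliers. These bounds generically coincide, however degenerate the constraints are.

**Corollary 6.** *Let $Z$ be compact, let $D(s)$ be nonempty on $S$, and let Assumption 2 hold. For a residual set of $f\in C^1(Q)$ and almost every $s$, every solution and every Kuhn–Tucker multiplier satisfy*
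$$\nabla v(s)=\nabla_s(f-\lambda\cdot g-\mu\cdot h).$$

**Proof.** Take $G(a,s)=s$. Then $C_2=1$ and $V_f=v/(1-\beta)$. Repeating a solution and its multiplier forever gives an optimal plan and a multiplier sequence, with
$$p_t=\nabla_s(f-\lambda\cdot g-\mu\cdot h)/(1-\beta).$$
Now apply Theorem 2. ■

### 4.2 Welfare Measurement and Value Iteration

For a generic return, shadow prices can be integrated to measure welfare changes, and value iteration approximates them.

**Corollary 7.** *Under Assumptions 1–3, let $f\in\mathcal R$ and let $V_f$ be Lipschitz.*

*(i) For any selection $p(s)\in P_f(s)$ and almost every pair $(s,s')$,*
$$V_f(s')-V_f(s)=\int_0^1p\big(s+\tau(s'-s)\big)\cdot(s'-s)\,d\tau .$$
*If $m=1$, this holds for every pair.*

*(ii) Suppose that the iterates $W_j=\mathcal T^jW_0$ are uniformly Lipschitz, as they are when $W_0$ is Lipschitz and $\beta C_2<1$. Then, for almost every $s$, every sequence $p^j\in\partial W_j(s)$ converges to $\nabla V_f(s)$.*

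**Proof.** Part (i) follows from Theorem 2 and Fubini's theorem.

For (ii), it is enough to consider $p^j\in\partial^+W_j(s)$. By Proposition 1, $p^j$ begins a sequence of $j$ maximizers and multipliers, with a bound independent of $j$. Since $W_j\to V_f$ uniformly, a diagonal subsequence converges to an optimal plan and a multiplier sequence. Thus every limit point of $(p^j)$ lies in $P_f(s)$, which is $\{\nabla V_f(s)\}$ almost everywhere. ■

### 4.3 An Economy with Nonconvex Labor Supply

Consider a household whose debt $x$ doubles each period. It works $l\in[0,1]$ at the wage $1+y$, and it dislikes part-time work. It can also change its debt by costly transfers $v^+,v^-\in[0,10]$. Let $S=[-1,3]\times[-\frac12,\frac12]$ and
$$G=\big(2x-(1+y)l+v^+-v^-,\ y/2\big),\qquad f=-4l(1-l)-v^+-v^-.$$
The only further constraint is $-\frac12\le G_1\le\frac52$.

**Proposition 8.** *Let $\beta\ge1/2$. This economy satisfies Assumptions 1–3 with $u=0$, and (3.1.2) with $C_2=1/2$. Nevertheless:*

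*(i) on the open set $\{-\frac12<y<0,\ 0<x<1+2y/3\}$ we have $V_f=0$, while every number in $[-2,2]$ is the first coordinate of an element of $P_f(x,y)$;*

*(ii) $V_f$ fails to be strictly differentiable on a set of measure at least $1/2$.*

**Proof.** From any state and for any $l$, each admissible $G_1$ is reached with $|v^+-v^-|<7$. The constraints are affine in the action and can all be made slack, so MFCQ holds. When the state changes, we can keep $l$ and $G_1$ fixed by adjusting $v^\pm$. This gives $C_2=1/2$.

Put $c_t=2^{-t-1}(1+2^{-t}y)$ and $C_y=\{\sum_tc_tl_t:l_t\in\{0,1\}\}\subset[0,\frac43]$. Every plan satisfies
$$x_0=\sum_tc_tl_t-\sum_t2^{-t-1}(v_t^+-v_t^-).$$
Since $\operatorname{dist}(l,\{0,1\})\le2l(1-l)$ and $\beta\ge1/2$, it follows that
$$V_f(x,y)\le-2\operatorname{dist}(x,C_y).\tag{4.3.1}$$
For $x\in C_y$, the corresponding plan with $l_t\in\{0,1\}$ and $v_t^\pm=0$ is feasible and earns zero. It is therefore optimal.

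Along this plan the bounds on $G_1$ are slack. The first order conditions for the actions hold, with nonnegative multipliers, whenever $|\beta p^x_{t+1}|\le1$. The conditions for the states are
$$p_t^x=2\beta p^x_{t+1},\qquad p_t^y=-\beta l_tp^x_{t+1}+\tfrac\beta2p^y_{t+1}.$$
These conditions have a bounded solution for every $p_0^x\in[-2,2]$.

The tail sums are $r_t=\sum_{j>t}c_j=2^{-t-1}+4^{-t}y/6$. If $y\le0$, then $c_t\le r_t$ for all $t$, and the greedy expansion gives $C_y=[0,1+2y/3]$. This proves (i).

If $y>0$, then $c_t>r_t$, so $C_y$ is a Cantor set of measure $\lim2^{t+1}r_t=1$. Gaps accumulate at each of its points. By (4.3.1), the difference quotients of $V_f$ across the two halves of a gap are at most $-2$ and at least $2$. This proves (ii). ■

The active constraints along these plans even have linearly independent gradients. Thus neither polynomial data nor linear independence along the optimal plan can replace genericity.

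## 5 Appendix

### 5.1 An Isolation Lemma

Let $\rho(v)=\sqrt{1+|v|^2}$. This function is smooth, convex and 1-Lipschitz, with $|v|\le\rho(v)\le1+|v|$.

Let $\Lambda\subset\mathbf Z^d$ be finite. Let $\xi_i$, $i\in\Lambda$, be independent exponential random variables of mean one, and put
$$W_\xi(v)=\max_{i\in\Lambda}\{\xi_i-\rho(v-i)\}.$$

**Lemma 9.** *Let $Y$ be a nonempty compact metric space. Let $\zeta:Y\to\mathbf R^d$ be continuous, with every $\zeta(y)$ within $\sqrt d$ of $\Lambda$. Let $F(y,\xi)$ be continuous, with*
$$|F(y,\xi)-F(y,\xi')|\le\tfrac14\|W_\xi-W_{\xi'}\|_\infty.\tag{5.1.1}$$
*Put $X(y,i)=F(y,\xi)+\xi_i-\rho(\zeta(y)-i)$, and call $(y,i)$ a $c$-best pair if $X(y,i)\ge\max X-c$.*

*For $0<c\le1$ and $R>0$, with probability at least $1-3c-\delta(R)$, all $c$-best pairs have the same $i$ and satisfy $|\zeta(y)-i|\le R$. Here $\delta$ depends only on $d$, and $\delta(R)\to0$ as $R\to\infty$.*

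The bound does not depend on the number of competing points, which is essential below.

**Proof.** Let $M_i=\max_yX(y,i)$. Call $M_i-\max_{k\ne i}M_k$ the *lead* of $i$.

Raising $\xi_i$ by $3c$ raises $M_i$ by at least $9c/4$, and any other $M_k$ by at most $3c/4$. This translation therefore maps the event that $i$ has a nonnegative lead into the event that its lead exceeds $c$. It multiplies probabilities by $\exp(-3c)$. The former events cover the sample space, and the latter are disjoint. So with probability at least $\exp(-3c)\ge1-3c$, all $c$-best pairs have the same $i$.

For the distance bound, put $c_d=2+2\sqrt d$. Fix $v\in\mathbf Z^d$ with $\ell=|v|>8c_d$. For $j$ and $i=j+v$ in $\Lambda$, let $\mathcal E_j$ be the event that some 1-best pair $(y,i)$ has $|\zeta(y)-j|\le\sqrt d$. On this event,
$$\rho(\zeta(y)-i)-\rho(\zeta(y)-j)\ge\ell-c_d+1 .$$
Since $X(y,j)\le X(y,i)+1$, we get $\xi_i-\xi_j\ge\ell-c_d$.

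Now exchange $\xi_i$ and $\xi_j$. This preserves probability. It changes $W_\xi$ by at most $\ell$, and hence $F$ by at most $\ell/4$. If $M$ was the old maximum of $X$, then the new values satisfy
$$M_j\ge M+\tfrac34\ell-c_d,\qquad M_k\le M+\tfrac14\ell\quad(k\ne j).$$
Next lower the new $\xi_j$ by $\ell/4$. It remains nonnegative, and the lead of $j$ falls by at most $3\ell/8$. The lead is thus still at least $\ell/8-c_d>0$.

Together, the two steps map $\mathcal E_j$ injectively into the event that $j$ has a positive lead, and they multiply probabilities by $\exp(\ell/4)$. These target events are disjoint, so $\sum_j\mathbb P(\mathcal E_j)\le\exp(-\ell/4)$. For large $R$ we may therefore take
$$\delta(R)=\sum_{v\in\mathbf Z^d,\ |v|\ge R-\sqrt d}\exp(-|v|/4),$$
and otherwise $\delta(R)=1$. ■

### 5.2 The Random Perturbation

Fix $f\in\mathcal U$, a closed set $\mathcal C\subset\Pi$, and $\gamma\in(0,1)$. We may assume that $A=A(f,\mathcal C)$ is nonempty. Choose a compact neighborhood $O$ of $A$ with $|O\setminus A|<\gamma$.

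For $\varepsilon,r>0$, let $\Lambda=\{i\in\mathbf Z^d:ri\in Q\}$. With $\xi_i$ as above, define
$$\kappa_i(z)=\varepsilon r\big(\xi_i-\rho(z/r-i)\big),\qquad w=\max_{i\in\Lambda}\kappa_i,\qquad w^\nu=\frac1\nu\log\sum_{i\in\Lambda}\exp(\nu\kappa_i).$$
Each $\kappa_i$ is concave. An index attaining the maximum at $z$ is called a *center* of $z$. The smooth functions $w^\nu$ converge uniformly to $w$. If $z^\nu\to z$ and $z$ has a unique center $i$, then $\nabla w^\nu(z^\nu)\to\nabla\kappa_i(z)$.

Since $|\nabla w^\nu|\le\varepsilon$, the $C^1$ norm of $w^\nu$ is $O(\varepsilon)$ after subtracting a constant, uniformly in $r$, $\xi$ and $\nu$. Fix $\varepsilon$ so small that always
$$f+w^\nu\in\mathcal U,\qquad A(f+w^\nu,\mathcal C)\subset O .$$
Then $V:=V_{f+w}$ is $K$-Lipschitz for every $r$ and $\xi$.

Let $A^\infty\subset O\cap S$ be the set of states that belong to $A(f+w^\nu,\mathcal C)$ for infinitely many integers $\nu$. Membership is jointly Borel in $(\xi,s)$, and $\limsup_\nu|A(f+w^\nu,\mathcal C)|\le|A^\infty|$. We shall prove that, for a dense set of $f$,
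$$\liminf_{r\to0}\mathbb E|A^\infty|\le(2+3|S|)\gamma.\tag{5.2.1}$$
Some choice of $r$, $\xi$ and $\nu$ then gives $|A(f+w^\nu,\mathcal C)|\le(3+3|S|)\gamma$. As $\gamma$ and $\varepsilon$ can be arbitrarily small, the open sets (3.3.1) are dense. So (5.2.1) is all that we need.

By compactness and (C), each $s\in A^\infty$ has the following property.

> **(A)** There are a plan in $\mathcal C$, optimal for $f+w$ from $s$, and two $B$-bounded sequences whose initial prices have $e$-components $\pi^+\ge\pi^-+\eta$. At every date at which $z_t$ has a unique center $i$, both sequences satisfy (3.2.1) for the return $f+\kappa_i$.

**Lemma 10.** *Let $\mathbf z,\mathbf z'$ be optimal for $f+w$, and let $T\le\infty$. Suppose that, for each $t<T$, the points $z_t,z_t'$ have a common center $i_t$ and $|z_t'-z_t|\le\ell$. Suppose also that a $B$-bounded sequence satisfies (3.2.1) along $\mathbf z$, for the return $f+\kappa_{i_t}$, at each $t<T$. Then*
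$$V(s_0')-V(s_0)\le p_0\cdot(s_0'-s_0)+(K+B)\beta^T|s_T'-s_T|+\ell\,\Omega(\ell).$$
*The middle term is absent if $T=\infty$. The positive function $\Omega$ does not depend on $r$, $\xi$ or $T$, and $\Omega(0+)=0$.*

**Proof.** Concavity of $\kappa_{i_t}$ and (2.1.1) give
$$(f+w)(z_t')-(f+w)(z_t)\le v\cdot(z_t'-z_t)+o(\ell)\qquad\text{for all }v\in\partial(f+\kappa_{i_t})(z_t).$$
Choose the $v$ supplied by (3.2.1), and expand $g$, $h$ and $G$ to first order. Feasibility and complementary slackness give $\lambda_t\cdot(g(z_t')-g(z_t))\le0$ and $h(z_t')=h(z_t)$. The right side above is therefore at most
$$p_t\cdot(s_t'-s_t)-\beta p_{t+1}\cdot(s_{t+1}'-s_{t+1})+o(\ell).$$
The remainder depends only on $B$ and the moduli of $f,g,h,G$. Multiply by $\beta^t$ and sum over $t<T$. The price terms telescope. Finally, use $V(s_T')-V(s_T)\le K|s_T'-s_T|$. ■

**Localization.** Suppose that $s\in S^\circ$ has a unique optimal plan $\bar{\mathbf z}$ for $f$, and that $\bar z_0,\dots,\bar z_{k-1}$ are distinct. Choose $\alpha>0$ so that the closed balls of radius $2\alpha$ about these points are disjoint. Define
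$$\mathcal N=\{\mathbf z\in\Pi:|z_t-\bar z_t|\le\alpha\text{ for }t<k\},$$
$$\Lambda_t=\{i\in\Lambda:|ri-\bar z_t|\le2\alpha\},\qquad w_t=\max_{i\in\Lambda_t}\kappa_i .$$
The sets $\Lambda_t$ are disjoint. For small $r$ and $\mathbf z\in\mathcal N$, the point $z_t/r$ is within $\sqrt d$ of $\Lambda_t$. By (C), for small $r$ the set $\mathcal N$ contains a plan from every state within $\sqrt r$ of $s$.

Let $\mathcal G_r$ be the event that both of the following hold:

(a) for $\mathbf z\in\mathcal N$ and $t<k$, all centers of $z_t$ lie in $\Lambda_t$;

(b) every plan that is optimal for $f+w$, from a state within $\sqrt r$ of $s$, lies in $\mathcal N$.

Then $\mathbb P(\mathcal G_r)\to1$ as $r\to0$. Indeed, $|\Lambda|=O(r^{-d})$, so $r\max_i\xi_i\to0$ in probability. On $Z$ we have
$$-\varepsilon r(1+\sqrt d)\le w\le\varepsilon r\max_i\xi_i,$$
while $i\notin\Lambda_t$ gives $\kappa_i(z_t)\le\varepsilon(r\max_i\xi_i-\alpha)$. This yields (a). It also shows that $w\to0$ uniformly on $Z$, in probability, so (b) follows from (C) and uniqueness.

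### 5.3 Proof of Proposition 4

Let $\mathcal C=\mathcal C_{jkl}$, and let $f\in\mathcal U$ satisfy the conclusion of Lemma 3. Choose $R$ and $c$ with $k\delta(R)\le\gamma$ and $3kc\le\gamma$. Put $b=c\varepsilon\beta^kr/(2K)$.

Almost every $s\in A$ is interior and has a unique optimal plan, which lies in $\mathcal C$. Fix such an $s$ and localize. Let $I=\{s+\sigma e:|\sigma|\le b\}$, and let $Y$ be the set of plans in $\mathcal C\cap\mathcal N$ that start in $I$. On $Y$ define
$$H(\mathbf z)=J_f(\mathbf z)+\sum_{t<k}m_tw_t(z_t),$$
where $m_t=\beta^t$ for $t<j$, and $m_t=\beta^t/(1-\beta^{k-j})$ for $j\le t<k$.

For each $t<k$, condition on the $\xi_i$ with $i\notin\Lambda_t$. Apply Lemma 9 on $\Lambda_t$, with
$$\zeta=z_t/r,\qquad F=\frac{H-m_tw_t(z_t)}{\varepsilon rm_t}.$$
This $F$ does not depend on the remaining variables, so (5.1.1) holds. With probability at least $1-2\gamma-o(1)$, all $k$ conclusions hold and $\mathcal G_r$ occurs. We work on that event.

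There $H=J_{f+w}$ on $Y$. Consider a plan in $\mathcal C$ that is optimal for $f+w$ from a point of $I$. It lies in $Y$. Since $V$ varies by at most $2Kb\le c\varepsilon rm_t$ on $I$, the plan forms a $c$-best pair with any of its centers at date $t$. Hence all such plans have the same unique center at each date $t<k$, and are within $2Rr$ of one another. By periodicity, this holds at every date.

Put $\Delta=2Rr\,\Omega(2Rr)=o(r)$. Suppose that $s+\sigma e$ and $s+\sigma'e$ lie in $A^\infty\cap I$, with $\sigma<\sigma'$. Use (A) and Lemma 10 in both directions, with $T=\infty$, and add the two inequalities:
$$0\le\big(\pi^-(\sigma)-\pi^+(\sigma')\big)(\sigma'-\sigma)+2\Delta .$$
If $\sigma'-\sigma\ge4\Delta/\eta$, this gives $\pi^+(\sigma')\le\pi^+(\sigma)-\eta/2$. As $|\pi^+|\le B$, at most $1+4B/\eta$ points of $A^\infty\cap I$ can be pairwise that far apart. Thus $A^\infty\cap I$ has length $O(\Delta)=o(b)$.

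It follows that
$$\theta_r(s)=\mathbb E\,\frac1{2b}\int_{-b}^b\mathbf 1_{A^\infty}(s+\sigma e)\,d\sigma$$
satisfies $\limsup_r\theta_r(s)\le2\gamma$ for almost every $s\in A$. For $s\notin O$, it vanishes when $r$ is small. Since $\mathbb E|A^\infty|=\int\theta_r$ and $0\le\theta_r\le1$, Fatou's lemma gives
$$\limsup_{r\to0}\mathbb E|A^\infty|\le\gamma+2\gamma|S|.$$
This proves (5.2.1). ■

### 5.4 Proof of Proposition 5

Write $D_bV(s)=(V(s+be)-V(s))/b$. Let $S_b$ be the set of points of $S$ at distance at least $32b$ from its boundary.

**Lemma 11.** *There is a constant $C_0$, depending only on $K$, $S$ and $\beta$, such that for every $K$-Lipschitz $V$ and every $b>0$,*
$$\sum_{T\ge0}\sum_\pm\int_{S_b}\big|D_{\pm b\beta^T}V-D_{32b\beta^T}V\big|^2\,ds\le C_0 .$$

**Proof.** After subtracting a constant, extend $V$ to a $K$-Lipschitz function on $\mathbf R^m$ supported within $\operatorname{diam}S$ of $S$. At the frequency $x$, the Fourier transform of $D_bV$ is that of $\partial_eV$ multiplied by $\chi(b\,e\cdot x)$, where $\chi(y)=(\exp(\mathrm iy)-1)/(\mathrm iy)$. We have
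$$|\chi(\pm y)-\chi(32y)|\le C\min\{|y|,|y|^{-1}\}.$$
The squares of these differences have a uniformly bounded sum along any geometric sequence of ratio $\beta$. Plancherel's theorem completes the proof. ■

Let $\mathcal C=\Pi$. Let $f\in\mathcal U$ satisfy the conclusions of Lemma 3 and of Proposition 4 for all $j,k,l$. Such $f$ are dense in $\mathcal U$.

If a unique optimal plan repeats a point, then its two continuations from that point coincide, so it belongs to some $\mathcal C_{jkl}$. Hence almost every $s\in A$ is interior and has a unique optimal plan whose points are all distinct.

*Step 1: choice of constants.* Choose $R$ with $\delta(R)\le\gamma$, and put
$$M=\frac{16(K+B)R}{\eta},\qquad\tau=\min\Big\{\frac\eta4,\ \frac{\gamma\varepsilon(1-\beta)}{6M}\Big\}.$$
Then choose an integer $N$, a radius $R'$ and an integer $k>N$, in this order, such that
$$\frac{C_0}{N\tau^2}\le\gamma,\qquad N\delta(R')\le\gamma,\qquad\frac{\beta^{k-N}}{1-\beta}\le\frac18 .$$
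None of these constants depends on $r$.

*Step 2: choice of a date.* Given $T$, put $b=M\beta^Tr$. Call $s\in S_{Mr}$ *flat* if
$$|D_{\pm b}V(s)-D_{32b}V(s)|\le\tau$$
for both signs. By Lemma 11 and Chebyshev's inequality, for each $r$ there is a $T\in\{1,\dots,N\}$ for which the points of $S_{Mr}$ that are not flat have expected measure at most $\gamma$. Let $r\to0$ along a sequence on which $T$ is constant. Then $b$ is a fixed multiple of $r$.

*Step 3: isolation.* Fix an interior $s\in A$ whose optimal plan is unique and has distinct points. Localize with the $k$ chosen in Step 1. On $\mathcal N$ define
$$\tilde J(\mathbf z)=J_f(\mathbf z)+\sum_{t<k}\beta^tw_t(z_t)+\sum_{t\ge k}\beta^tw(z_t).$$
Let $\tilde V(s')$ be the maximum of $\tilde J$ over the plans in $\mathcal N$ from $s'$, and put $\pi=D_{32b}\tilde V(s)$. Let $Y$ be the set of plans in $\mathcal N$ that start at $s$, $s+be$ or $s-be$. On $Y$ put
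$$H(\mathbf z)=\tilde J(\mathbf z)-\pi\,e\cdot(s_0-s).$$

For each $t\le T$, condition on the $\xi_i$ with $i\notin\Lambda_t$, and set
$$\zeta=z_t/r,\qquad F=\frac{H-\beta^tw_t(z_t)}{\varepsilon r\beta^t}.$$
We check (5.1.1). Suppose that a change in the variables indexed by $\Lambda_t$ moves $w_t$ by at most $x$ in the supremum norm. Then $w$ moves by at most $x$, and the other $w_{t'}$ do not move. The last sum in $\tilde J$ moves by at most $\beta^kx/(1-\beta)\le\beta^tx/8$. Hence $\tilde V$ moves by at most $9\beta^tx/8$, and $b\pi$ by at most $9\beta^tx/128$. Since $\frac18+\frac9{128}<\frac14$, condition (5.1.1) holds.

Apply Lemma 9 at date $t$ with
$$c_t=2\tau M\beta^{T-t}/\varepsilon\le1,$$
using the radius $R'$ for $t<T$ and the radius $R$ for $t=T$. The total probability of failure is at most
$$\sum_{t\le T}3c_t+N\delta(R')+\delta(R)\le3\gamma .$$
So with probability at least $1-3\gamma-o(1)$, all these conclusions hold and $\mathcal G_r$ occurs. We work on that event.

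*Step 4: a flat state is not in $A^\infty$.* On this event $\tilde J=J_{f+w}$ on $\mathcal N$, and $\tilde V=V$ at $s$, $s\pm be$ and $s+32be$. Suppose that $s$ is flat. The optimal plans for $f+w$ from $s$ and from $s\pm be$ lie in $Y$. Their values of $H$ are
$$V(s)\qquad\text{and}\qquad V(s)\pm b\big(D_{\pm b}V(s)-\pi\big).$$
The largest of these three numbers is $\max_YH$, and they differ by at most $2\tau b=c_t\varepsilon r\beta^t$.

Each of these plans therefore forms a $c_t$-best pair with any of its centers at date $t$. Consequently all of them have the same unique center at each date $t\le T$. They are within $2R'r$ of one another before date $T$, and within $2Rr$ at date $T$.

Suppose also that $s\in A^\infty$, and take the plan and the two sequences in (A). Apply Lemma 10 with the lower price at $s+be$, and with the higher price at $s-be$:
$$V(s+be)-V(s)\le\pi^-b+2(K+B)R\beta^Tr+o(r),$$
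$$V(s-be)-V(s)\le-\pi^+b+2(K+B)R\beta^Tr+o(r).$$
Adding these, and using the definition of $M$, gives
$$V(s+be)+V(s-be)-2V(s)\le-\tfrac34\eta b+o(r).$$
But flatness makes the left side at least $-2\tau b\ge-\frac12\eta b$. For small $r$ this is a contradiction.

*Step 5: integration.* We have shown that, for almost every $s\in A$,
$$\limsup_r\mathbb P\big(s\text{ is flat and }s\in A^\infty\big)\le3\gamma .$$
The set $O\setminus A$ has measure less than $\gamma$. The points of $S_{Mr}$ that are not flat have expected measure at most $\gamma$, and $|S\setminus S_{Mr}|\to0$. Fatou's lemma now gives (5.2.1). ■
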